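# The Marginal Likelihood and Predictor of Noise-Free Bayesian Neural Networks on Gaussian Multi-Index Data in the Sublinear-Width Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian neural networks (BNNs) with a standard Gaussian prior, conditioned to fit noisy labels exactly. The number of examples $P$, the width $N$ and the input dimension $N_0$ grow with $P/(NN_0)\to\gamma$, and $N$ lies between a fixed power of $N_0$ and a constant multiple of $N_0$. The activation belongs to a class of analytic functions that contains tanh, erf, GELU and SiLU. Inputs are Gaussian. Labels are sub-Gaussian and depend on the input through a fixed number of projections.

For every $\gamma<1$ and two or more hidden layers, we prove that the log marginal likelihood per example converges to minus the conditional entropy of the label, for any conditional density of finite entropy. With one hidden layer, the same holds for additive Gaussian noise. In both cases the posterior predictive distribution converges in total variation to the true conditional law, for all but a vanishing fraction of sample sizes. The threshold $\gamma=1$ is sharp for one hidden layer, and at every depth when $N=o(N_0)$.

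## 1 Introduction

Most exact descriptions of BNNs are Gaussian. At infinite width and fixed sample size, the prior is a Gaussian process (Neal, 1996; Lee et al., 2018). In the linear-width regime $P\propto N\propto N_0$, deep linear networks behave like a Gaussian process whose kernel is multiplied by a data-dependent scalar (Li & Sompolinsky, 2021). This renormalisation theory has been extended heuristically to nonlinear networks (Pacelli et al., 2023), and recently corrected for hidden units that condense (Baglioni et al., 2026).

Much less is known in the sublinear-width regime $P\propto NN_0$, which has a constant number of examples per first-layer weight. Maillard et al. (2024) and Barbier et al. (2025) derive formulas for labels produced by a teacher drawn from the prior. El Harzli & Cuenca Grau (2025) ask what should replace the renormalisation theory when a noise-free BNN is trained on other data. They propose integral estimators based on the spectrum of the empirical kernel and a spectral universality assumption, and test them on a linear teacher with label noise.

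This question is hard because the posterior is supported on networks that interpolate the noise, with few parameters to spare. Classical consistency theorems for BNNs (Lee, 2000; Polson & Ročková, 2018) use a likelihood that models the noise. Guarantees for random interpolating networks concern quantised classifiers (Buzaglo et al., 2024; Harel et al., 2024). For smooth activations, interpolators are known to exist when $NN_0$ exceeds $P$ by a polylogarithmic factor (Montanari & Zhong, 2022) or by a factor of two (Madden & Thrampoulidis, 2024). These results do not estimate the prior mass of the interpolators.

**Our Contributions** We take Gaussian inputs, sub-Gaussian multi-index labels of finite conditional entropy, widths $N_0^{\kappa}\le N\le N_0/\kappa$, and analytic activations satisfying Assumption 3.2, which excludes ReLU. With one hidden layer we also require additive Gaussian noise.

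First, we determine the marginal likelihood to leading exponential order at every depth and for every $\gamma<1$ (Theorem 3.6). It equals the likelihood of the true model. When there is one hidden layer or $N=o(N_0)$, no network fits the data for $\gamma>1$, so the range of $\gamma$ is optimal.

Second, we identify the predictor for $\gamma<1$ (Theorem 3.7). For all but a vanishing fraction of sample sizes, the predictive distribution converges to the true conditional law. With two or more hidden layers, this law may be multimodal and heteroscedastic. The limit does not depend on the kernel spectrum or on $\gamma$. Moreover, a single posterior sample reproduces the joint law of inputs and labels against any prescribed bounded test. This is a Bayesian instance of the distributional generalisation conjectured by Nakkiran & Bansal (2020).

Both results follow from a count of interpolating networks (Theorem 3.4). The closest earlier counts are second-moment calculations for systems of Gaussian random equations (Subag, 2023; Montanari & Subag, 2023). A network is only approximately Gaussian, so such a calculation yields only approximate interpolators. We repair them with a vanishing fraction of spare units. These units turn an arbitrary residual into isotropic noise, which the other units can absorb.

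## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants $c,C>0$ may change from line to line. The notation $A\lesssim A'$, or $A=\tilde O(A')$, hides a power of $\log N$. "With high probability" means with probability tending to one.

**Neural networks.** A network of fixed depth $L\ge2$ has $L-1$ hidden layers, of widths $N_1=\dots=N_{L-1}=N$. On input $x^0=x\in\mathbb R^{N_0}$ it computes
$$x^\ell=\sigma\big(W^\ell x^{\ell-1}/\sqrt{N_{\ell-1}}+b^\ell\big)\quad(1\le \ell<L),\qquad f_\theta(x)=W^Lx^{L-1}/\sqrt N .$$
The vector $\theta$ collects all weights and biases. The entries of $W^L$ are the readouts.

**Training set.** The examples $(x_\mu,y_\mu)_{\mu\le P}$ are i.i.d. We write $X$ for the matrix of inputs, $\mathbf y$ for the vector of labels, and $f(X)=(f(x_\mu))_{\mu\le P}$.

**BNNs.** The prior is $\theta\sim\mathcal N(0,I)$. The marginal likelihood is the prior density of $f_\theta(X)$ at $\mathbf y$, in the version
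$$p(\mathbf y|X)=\liminf_{\rho\downarrow0}\frac{\Pr_\theta(|f_\theta(X)-\mathbf y|\le\rho)}{\mathrm{vol}\{v\in\mathbb R^P:|v|\le\rho\}}.$$
The noise-free posterior is the conditional law of $\theta$ given $f_\theta(X)=\mathbf y$. If $f_\theta(X)$ is absolutely continuous, which we will verify, it is defined for almost every $\mathbf y$ with $p(\mathbf y|X)>0$. The predictive distribution $q_i(\cdot|x)$ is the law of $f_\theta(x)$ under the posterior given the first $i$ examples.

**Standard tools.** We use Gaussian concentration, the Gaussian Poincaré inequality, and the following two facts.

- *Hypercontractivity.* A vector-valued polynomial $Y$ of degree $m$ in Gaussian variables satisfies $\|Y\|_{L^p}\le(p-1)^{m/2}\|Y\|_{L^2}$ for $p\ge2$. For bounded $m$, a maximum over polynomially many such variables therefore costs only logarithmic factors.
- *Matrix sums* (Tropp, 2016). If $A=\sum_iS_i$ is a sum of independent centred $n\times d$ matrices, then
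$$\mathbb E\|A\|^2\le C\log^2(n+d)\Big(\|\mathbb EAA^T\|+\|\mathbb EA^TA\|+\mathbb E\max_i\|S_i\|^2\Big).\tag{1}$$

## 3 Noise-Free BNNs as Conditional Density Estimators

**Assumption 3.1 (Sublinear-width regime).** We have $P,N,N_0\to\infty$ with $P/(NN_0)\to\gamma\in(0,\infty)$, and $N_0^\kappa\le N\le N_0/\kappa$ for some fixed $\kappa>0$.

**Assumption 3.2 (Activation).** The function $\sigma$ is real analytic and not affine, and each of its derivatives of order at least one is bounded. For some $b_0\in\mathbb R$, we have $\mathbb E\sigma''(b_0+Z)=0$, where $Z\sim\mathcal N(0,1)$.

**Assumption 3.3 (Data).** We have $x\sim\mathcal N(0,I_{N_0})$. Given $x$, the label has density $p_*(\cdot|s)$, where $s=Bx$ and $B\in\mathbb R^{k\times N_0}$ has orthonormal rows. Both $k$ and $p_*$ are fixed, $y$ is sub-Gaussian, and $H=-\mathbb E\log p_*(y|s)$ is finite. If $L=2$, we also require $p_*(\cdot|s)=\mathcal N(f_*(s),\Delta_*)$ for a function $f_*$ and a constant $\Delta_*>0$.

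The network is not told $B$ or $p_*$, and no smoothness of $p_*$ is needed.

We will use a classical finite-difference construction (Leshno et al., 1993). Since $\sigma$ is not a polynomial, for each $m$ there is a point $b$ with $\sigma^{(m)}(b)\ne0$. The $m$-th forward difference of $\sigma$ at $b$ with step $\tau t$ is $(\tau t)^m\int_{[0,1]^m}\sigma^{(m)}(b+\tau t\sum r_i)\,dr$. Hence, for $0<\tau<1$, there are coefficients $\alpha_i=O(\tau^{-m})$ with
$$\sum_{i=0}^m\alpha_i\,\sigma(b+i\tau t)=t^m+O(\tau|t|^{m+1}).\tag{2}$$
The derivative of the error is $O(\tau|t|^m)$. The same statements hold with $\sigma'$ in place of $\sigma$.

### 3.1 Counting interpolating networks

Our first result concerns one hidden layer and arbitrary labels that do not depend on the inputs.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, with the input dimension denoted by $d$. Fix $K,D>0$. There are a constant $\Lambda\ge3$ depending only on $\sigma$, constants $c,C>0$ independent of $D$, and an integer $m=(1+O(N^{-c}))P/d$ with the following property.*

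*Let $z\in\mathbb R^P$ be deterministic, with $\Delta:=|z|^2/P\ge1/K$ and $P^{-1}\sum_\mu e^{z_\mu^2/K}\le K$. With high probability over standard Gaussian inputs, uniformly in $z$, there are at least $(\Lambda/e)^{P/2}e^{-o(P)}$ networks*
$$t(x)=N^{-1/2}\sum_{j\le m}a_j\,\sigma(w_j\cdot x/\sqrt d+b_j)$$
*whose weight matrices $W$ are at pairwise Frobenius distance at least $1$, and each of which satisfies:*

*(a) $|t(X)-z|\le d^{-D}$;*

*(b) $\|W\|_F^2\le P+o(P)$ and $|a|^2+|b|^2=o(P)$;*

*(c) the Jacobian $J=\partial t(X)/\partial W$ obeys $JJ^T\succeq d^{-C}I$ and $\det JJ^T\le(\Delta\Lambda/e)^Pe^{o(P)}$.*

The proof is in Appendix A. Each of these networks contributes at least $(2\pi e)^{-P/2}(\det JJ^T)^{-1/2}e^{-o(P)}$ to the marginal likelihood. The constant $\Lambda$ therefore cancels between the number of networks and their individual weights.

### 3.2 The marginal likelihood

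Theorem 3.4 lets the first layer act as a source of Gaussian noise. The remaining layers will transport this noise to the label law, using the following map. Its construction is in Appendix B.

**Lemma 3.5.** *Let Assumption 3.3 hold and let $\delta>0$. There is a function $\Psi(s,t)$ with $\inf\partial_t\Psi>0$ such that the solution $z$ of $\Psi(s,z)=y$ is sub-Gaussian and*
$$\mathcal H(\Psi):=\tfrac12\log(2\pi e\,\mathbb Ez^2)+\mathbb E\log\partial_t\Psi(s,z)\le H+\delta .$$
*It can be chosen to be a polynomial. If $L=2$ and Assumption 3.2 holds, it can instead be chosen as $g(s)+t$, where $g$ is a finite one-hidden-layer network.*

**Theorem 3.6.** *Let Assumptions 3.1–3.3 hold. If $\gamma<1$, the posterior exists with high probability, and*
$$\frac1P\log p(\mathbf y|X)\longrightarrow-H\qquad\text{in probability.}\tag{3}$$
*If $\gamma>1$ and either $L=2$ or $N=o(N_0)$, then for large $N$, almost surely no network fits the training set.*

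*Proof.* In the second case there are $(1+o(1))NN_0<P$ parameters. The image of the smooth map $\theta\mapsto f_\theta(X)$ is then a null set, while $\mathbf y$ has a density.

Let $\gamma<1$, and put $\mathcal R_P=p(\mathbf y|X)/\prod_\mu p_*(y_\mu|s_\mu)$. Since $\mathbb E\mathcal R_P\le1$, Markov's inequality and the law of large numbers give the upper bound in (3).

For the lower bound, fix $\Psi$ from Lemma 3.5. By rotation invariance we may write $x=(s,x')$, where $x'$ has dimension $d=N_0-k$ and is independent of $(s,y)$.

*Wiring.* Let $t(x')$ be a network as in Theorem 3.4. It fits in the first layer because $m/N\to\gamma<1$. Its weights must be rescaled by $\sqrt{N_0/d}$, which affects only error terms. If $L=2$, we add the units of $g$ and set $\Psi_N=\Psi$.

If $L\ge3$, write $\Psi$ as a linear combination of powers of linear forms in $(s,t)$. Apply (2) with $\tau$ a large negative power of $\log N$. We use it in the first layer to copy $s$, in the second to compute these powers, and in later layers to copy the result. The network then computes $\Psi_N(s,t(x'))$, where $\Psi_N$ is deterministic and
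$$|\Psi_N-\Psi|+|\partial_t\Psi_N-\partial_t\Psi|=o(1)\quad\text{uniformly for }|s|,|t|\le\log N .$$

In both cases we add $O(1)$ units per layer. Call a parameter *active* if it is a readout, or an incoming weight or bias of a unit in use. Set all unspecified active parameters to zero. There are $P+P'$ active parameters, with $P'=O(PN^{-c})$. Those outside $W$ have squared norm $O(|a|^2+|b|^2+d)+\tilde O(N)=o(P)$.

*Labels for the first layer.* Condition on $(s_\mu,y_\mu)_{\mu\le P}$. With high probability, each equation $\Psi_N(s_\mu,z_\mu)=y_\mu$ has a solution within $o(1)$ of $\Psi(s_\mu,\cdot)^{-1}(y_\mu)$, uniformly in $\mu$. By the law of large numbers, the vector $z$ satisfies the hypotheses of Theorem 3.4 for a fixed $K$.

We obtain $(\Lambda/e)^{P/2}e^{-o(P)}$ active parameter vectors $\theta^\circ$ at mutual distance at least $1$. Each has $|\theta^\circ|^2\le P+o(P)$ and fits $\mathbf y$ to within $\tilde O(d^{-D})$, whatever the inactive parameters are.

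*Local contributions.* Fix inactive parameters bounded by $d$ in absolute value. This event has prior probability at least $1/2$. Let $F$ map the active parameters to $f_\theta(X)$. Write them as $\theta^\circ+(u,v)$, where $u\in\mathbb R^P$ is a coordinate on the row space of $J$ and $v\in\mathbb R^{P'}$ is a coordinate on its complement. The matrix $A=\partial_uF(\theta^\circ)$ satisfies $\|A^{-1}\|\le d^C$ and
$$|\det A|\le(\Delta\Lambda/e)^{P/2}e^{o(P)}\prod_\mu\partial_t\Psi(s_\mu,z_\mu).$$
Within distance $1$ of $\theta^\circ$, the first two derivatives of $F$ are at most $d^C$. These constants $C$ do not depend on $D$.

Take $D$ large, and let $|v|\le d^{-D}$ and $|\mathbf y'-\mathbf y|\le d^{-D}$. On the ball $|u|\le d^{-D/2}$ we have $\|A^{-1}\partial_uF-I\|\le1/P$, and $u\mapsto u-A^{-1}(F-\mathbf y')$ is a contraction of that ball. So $F=\mathbf y'$ has a solution there, at which $|\det\partial_uF|\le e|\det A|$.

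The prior density of the active parameters on this neighbourhood is at least $(2\pi e)^{-P/2}e^{-o(P)}$. The ball of admissible $v$ has volume $d^{-O(P')}=e^{-o(P)}$. Changing variables in $u$, integrating in $v$ and summing over the disjoint neighbourhoods gives
$$p(\mathbf y|X)\ge e^{-o(P)}(2\pi e\Delta)^{-P/2}\prod_\mu\partial_t\Psi(s_\mu,z_\mu)^{-1}.$$
The logarithm of the right side, divided by $P$, converges in probability to $-\mathcal H(\Psi)\ge-H-\delta$. Since $\delta$ is arbitrary, (3) follows.

Finally, we have found a pair $(\theta,X)$ at which the Jacobian has rank $P$. By analyticity it has rank $P$ almost everywhere. Hence $f_\theta(X)$ is absolutely continuous for almost every $X$, and the posterior exists with high probability. ∎

### 3.3 The predictor

The proof above exhibits only some of the networks in the posterior. Their mass already matches the upper bound in (3), and this is enough to control the whole posterior. The argument follows Schwartz (1965) and Walker (2004).

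Let $\mathrm{TV}_i=\mathbb E_x\,d_{\rm TV}\big(q_i(\cdot|x),\,p_*(\cdot|Bx)\big)$ for a fresh input $x$, with $\mathrm{TV}_i=1$ if $q_i$ is undefined.

**Theorem 3.7.** *Let Assumptions 3.1–3.3 hold with $\gamma<1$. The following limits hold in probability.*

*(a) $P^{-1}\sum_{i<P}\mathrm{TV}_i^2\to0$.*

*(b) Let $\theta$ be one sample from the posterior given all $P$ examples. For any deterministic measurable functions $\phi_N:\mathbb R^{N_0}\times\mathbb R\to[-1,1]$,*
$$\mathbb E_x\,\phi_N(x,f_\theta(x))-\mathbb E_{x,y}\,\phi_N(x,y)\to0 .$$

*Proof.* By Theorem 3.6, there is a sequence $\delta_N\to0$ such that $\mathcal R_P\ge e^{-\delta_NP}$ with high probability.

(a) Let $\mathcal R_i$ be the likelihood ratio of the first $i$ examples. Then $\mathcal R_{i+1}/\mathcal R_i=q_i(y_{i+1}|x_{i+1})/p_*(y_{i+1}|s_{i+1})$. Any two densities satisfy $\int\sqrt{pq}\le1-d_{\rm TV}(p,q)^2/2$. With Jensen's inequality, this shows that
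$$\mathcal R_i^{1/2}\exp\Big(\tfrac12\sum_{i'<i}\mathrm{TV}_{i'}^2\Big)$$
is a nonnegative supermartingale starting at $1$. Hence $\sum_{i<P}\mathrm{TV}_i^2\le\delta_NP+\log P$ with high probability.

(b) Fix $\epsilon>0$. Consider the event that $P^{-1}\sum_\mu\phi_N(x_\mu,y_\mu)$ differs from $\mathbb E_x\phi_N(x,f_\theta(x))$ by more than $\epsilon$. If $\theta$ is drawn from the prior and $\mathbf y=f_\theta(X)$, Hoeffding's inequality bounds its probability by $2e^{-\epsilon^2P/2}$.

The true experiment has the same conditional law of $\theta$ given the data. On $\{\mathcal R_P\ge e^{-\delta_NP}\}$, its data density is at most $e^{\delta_NP}$ times larger. So the event also has vanishing probability in the true experiment, where the empirical mean concentrates at $\mathbb E_{x,y}\phi_N(x,y)$. ∎

By (a), for all but $o(P)$ sample sizes, predictive intervals have asymptotically correct coverage. For those sample sizes, decisions based on $q_i$ also attain the Bayes risk asymptotically for every bounded loss.

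## 4 Examples

**Activations.** The last condition in Assumption 3.2 can fail only if $b\mapsto\mathbb E\sigma(b+Z)$ is strictly convex or strictly concave. This is impossible for bounded $\sigma$, which covers tanh, erf and the sigmoid. For GELU and SiLU, this function tends to $0$ from below at $-\infty$ and tends to $+\infty$ at $+\infty$. It is therefore neither convex nor concave.

**A linear teacher with noise.** Let $y=\beta\cdot x+\mathcal N(0,\Delta_*)$ with $|\beta|$ fixed. Up to scaling, this is the synthetic data of El Harzli & Cuenca Grau (2025). For the activations above, at any depth and any $\gamma<1$, the log marginal likelihood per example tends to $-\frac12\log(2\pi e\Delta_*)$. The predictive distribution tends to $\mathcal N(\beta\cdot x,\Delta_*)$ in the sense of Theorem 3.7(a).

The error $f_\theta(x)-\beta\cdot x$ of one posterior sample has limiting law $\mathcal N(0,\Delta_*)$, however close $\gamma$ is to $1$. By contrast, every interpolator in a well-specified linear model with $NN_0$ Gaussian features has limiting error variance at least $\Delta_*\gamma/(1-\gamma)$ (Muthukumar et al., 2020).

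**Non-Gaussian labels.** Let $y=\pm s_1+\mathcal N(0,1)$, with an independent fair sign. For $L\ge3$ and $\gamma<1$, the predictive distribution converges in the same sense to a mixture of two Gaussians. It is therefore not approximated in total variation by Gaussian process regression, for any renormalised or data-dependent kernel.

## 5 Conclusion

Under Assumptions 3.1–3.3, a noise-free BNN learns the conditional law of its labels at every ratio below one example per first-layer weight. For one hidden layer, or for $N=o(N_0)$, the posterior ceases to exist above that ratio.

We have not treated ReLU, widths $N\gg N_0$, or deep networks with $N\asymp N_0$ and $\gamma\ge1$. Theorem 3.7 concerns distributions, and does not give convergence of untruncated means and variances. Its first part also allows a vanishing fraction of exceptional sample sizes. We make no claim that the posterior can be sampled efficiently.

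## A Proof of Theorem 3.4

Rescaling the readouts, we assume $\Delta=1$. By Assumption 3.2,
$$\sigma(b_0+t)=\sigma_0+\sigma_1t+\sigma_*h(t),$$
where $\sigma_*>0$, $\mathbb Eh(Z)^2=1$, and $h(Z)$ is orthogonal to all polynomials in $Z$ of degree at most two. Let $\varrho(q)=\mathbb Eh(Z)h(Z')$ for standard Gaussians of correlation $q$. The Hermite expansion gives $|\varrho(q)|\le|q|^3$, $\Lambda:=\varrho'(1)\ge3$ and $\varrho''(1)<\infty$.

Set
$$T=N^{-c_0},\qquad M^2=c_0\log N,\qquad\eta=N^{-c_1}.$$
Here $c_0$ is small in terms of $\sigma,\kappa,\gamma$, and $c_1$ is then small in terms of $c_0$ and $K$. Let $n$ be the least even integer with $nd\ge(1+\eta)P$, so that $n\asymp N$. Put $\varepsilon_j=(-1)^j$. For $U\in\mathbb R^{n\times d}$ with rows $u_j$ and for $\lambda\in\mathbb R^n$, define
$$f_U^\lambda(x)=\frac1{\sqrt n}\sum_j\varepsilon_j\lambda_jh(u_j\cdot x),\qquad J_U(x)=\frac1{\sqrt{nd}}\big(\varepsilon_jh'(u_j\cdot x)\,x\big)_{j\le n}\in\mathbb R^{nd}.$$
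Write $f_U$ when all $\lambda_j=1$, and let $J_U$ be the matrix with rows $J_U(x_\mu)$. The derivative of $f_U(X)$ in $U$ is $\sqrt d\,J_U$.

Let $\mathcal G$ be the set of matrices $U$ with unit rows, $\|U\|\le C_0$, and $|u_j\cdot u_l|\le d^{-1/2}\log d$ for $j\ne l$. For $C_0$ large, $\mathcal G$ has probability at least $1/2$ under the law $\pi$ of independent uniform unit rows.

### A.1 Approximate interpolators

**Proposition A.1.** *With high probability there are at least $(\Lambda/e)^{P/2}e^{-o(P)}$ matrices $U_0\in\mathcal G$, at pairwise Frobenius distance at least $\eta^2\sqrt n$, such that $|z-f_{U_0}(X)|\le\eta^{31}\sqrt P$. For each of them, whenever $\|U-U_0\|\le\eta^3$,*
$$J_U\text{ has at most }C\eta P\text{ singular values below }\eta/2,\qquad\det(\eta^2I+J_UJ_U^T)\le(\Lambda/e)^Pe^{o(P)}.\tag{4}$$

The following inequality is the reason the count reaches one example per weight. Let
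$$\psi(G)=-\tfrac12\log(1-G^2)+\frac G{1+G}.$$

**Lemma A.2.** *If $G_1,\dots,G_n\in(-1,1)$ have mean $\bar G$ and empirical variance $V$, then*
$$\psi(|\bar G|)-V/8\le-\frac1{2n}\sum_l\log(1-|G_l|^{2/3}).$$

*Proof.* On $[0,3/8]$ we have $\psi(G)-G\le G^2(2G-1)/(2(1-G^2))\le-G^2/8$. On $[1/3,1)$ we have $\psi''(G)\ge1-2/(1+G)^3>0$. Hence $\bar\psi(G)=\max\{G,\ \psi(G)+G^2/8\}$ is increasing and convex on $[0,1)$. By Jensen's inequality it suffices to prove
$$\bar\psi(q^3)\le-\tfrac12\log(1-q^2)+q^6/8\qquad(0\le q<1).$$

For the second entry of the maximum, this follows from
$$\log(1+q^2+q^4)\ge\log(1+2q^3)\ge\frac{2q^3}{1+q^3}.$$
For the first entry, the right side is at least $q^2/2+q^4/4+7q^6/24+q^8/8$. The AM–GM inequality with weights $(20,6,3,1)/30$ bounds this below by $q^3$, because $(3/4)^{20}(5/4)^6(35/12)^3(15/4)>1.12$. ∎

*Proof of Proposition A.1.* Set to zero the entries of $z$ larger than $M/2$ in absolute value, and rescale to norm $\sqrt P$. This moves $z$ by at most $Ce^{-M^2/C}\sqrt P\le\eta^{32}\sqrt P$. So we may assume $|z_\mu|\le M$.

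**Step 1: One example.** Let $\mathsf n_T$ be the $\mathcal N(0,T)$ density. For a scalar $|y|\le M$, put
$$\Theta_U(x,y)=\mathsf n_T\big(y-\sqrt{1-T}f_U(x)\big)\big/\mathsf n_1(y)\le N^{c_0}.$$
For $U,U'\in\mathcal G$, define
$$G_l=(1-T)\,\varepsilon_l\sum_j\varepsilon_j\varrho(u_j\cdot u_l'),$$
and let $\bar G$ and $V$ be the mean and empirical variance of these numbers.

We first bound $G_l$. At most $m_0=\lceil C_0^2d^{1/4}\rceil$ indices $j$ have $|u_j\cdot u'_l|>d^{-1/8}$. The Gram matrix of those $u_j$ is $I+\tilde O(d^{-1/4})$ in operator norm. The other indices contribute at most $C_0^2d^{-1/8}$ to $\sum_j|u_j\cdot u_l'|^3$. Thus
$$|G_l|\le(1-T)(t_l^3+Cd^{-1/8})\le1-T/2,\tag{5}$$
where $t_l$ is the largest length of the projection of $u_l'$ on the span of at most $m_0$ rows of $U$.

We claim that $\mathbb E\Theta_U=1+O(N^{-1/4})$, and that
$$\mathbb E\,\Theta_Ue^{Tyf_U^\lambda}\le\exp(2T^2y^2+N^{-1/4})\quad\text{if }\textstyle\sum_j\lambda_j=0\text{ and }\max_j|\lambda_j|\le2.\tag{6}$$
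We also claim that, for $\lambda_l=(G_l-\bar G)/2$,
$$\mathbb E\,\Theta_U\Theta_{U'}e^{-yf_{U'}^\lambda}\le\exp\Big(-\tfrac12\log(1-\bar G^2)+y^2\Big(\frac{|\bar G|}{1+|\bar G|}-\frac V8\Big)+N^{-1/4}\Big).\tag{7}$$

We use the Stein kernel argument of Chatterjee (2009). The functions $f^\lambda_U$ are centred, with gradient $O(1)$ and Hessian of operator norm $O(N^{-1/2})$. Let $Y=i\alpha f_U+i\alpha'f_{U'}-yf^\lambda_{U'}$ with $\alpha,\alpha'$ real. Gaussian integration by parts gives $\frac d{dt}\mathbb Ee^{tY}=t\,\mathbb E[\Gamma e^{tY}]$, where
$$\Gamma(x)=\nabla Y(x)\cdot\int_0^1\mathbb E_{\tilde x}\nabla Y(rx+\sqrt{1-r^2}\,\tilde x)\,dr$$
and $\tilde x$ is an independent copy of $x$.

Here $\mathbb E\Gamma=\mathbb EY^2$, and by the Poincaré inequality $\Gamma$ has standard deviation at most $C(\alpha^2+\alpha'^2+M^2)N^{-1/2}$. Also $\mathrm{Re}\,\mathbb EY^2\le CM^2$, and $\|e^{tY}\|_{L^2}\le e^{CM^2}$ for $0\le t\le1$. Solving the differential equation gives
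$$|\mathbb Ee^Y-e^{\mathbb EY^2/2}|\le C(1+\alpha^2+\alpha'^2)N^{-1/2}e^{CM^2}.$$
By Fourier inversion of $\mathsf n_T$, each of the three claimed expectations is within $N^{-1/2+Cc_0}$ of its value for Gaussian variables with the same covariances.

To evaluate the Gaussian version of (7), let $Y_1$ and $Y_2$ be $\sqrt{1-T}f_U$ and $\sqrt{1-T}f_{U'}$ plus independent $\mathcal N(0,T)$ noises, and let $Y_3=f^\lambda_{U'}$. Up to errors $\tilde O(d^{-1/2})$, the variances of $Y_1,Y_2,Y_3$ are $1,1,V/4$, and
$$\mathrm{Cov}(Y_1,Y_2)=\bar G,\qquad\mathrm{Cov}(Y_2,Y_3)=0,\qquad\mathrm{Cov}(Y_1,Y_3)=\frac V{2\sqrt{1-T}}.$$
These errors change the exponents below by $\tilde O(d^{-1/2}T^{-2})$.

The density of $(Y_1,Y_2)$ at $(y,y)$, divided by $\mathsf n_1(y)^2$, is $(1-\bar G^2)^{-1/2}e^{y^2\bar G/(1+\bar G)}$. Given $Y_1=Y_2=y$, the variable $yY_3$ has mean at least $y^2V/4$ and variance at most $y^2V/4$. Its contribution is therefore at most $e^{-y^2V/8}$. The right side of (7) is at least $e^{-M^2/8}$, so it absorbs the additive error. This proves (7). The other two claims follow by omitting $Y_1$.

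**Step 2: First moment.** Fix $U\in\mathcal G$. Let $\mathbb P_U$ make the $x_\mu$ independent, with densities proportional to $\Theta_U(\cdot,z_\mu)$ relative to the Gaussian law. Let $\mathcal E_U$ be the event that:

(i) $|z_\mu-\sqrt{1-T}f_U(x_\mu)|\le\sqrt T\log N$ for all $\mu$;

(ii) $\sum_\mu z_\mu f_U^\lambda(x_\mu)\le3TP$ for every $\lambda$ obtained by subtracting the mean from a vector in $[-1,1]^n$;

(iii) statement (4) holds with $\eta$ in place of $\eta/2$.

We show that $\mathbb P_U(\mathcal E_U)\ge1/2$. Condition (i) holds with high probability by the form of $\Theta_U$. So does (ii), by (6), Chernoff's bound and a union bound over the $2^n$ vertices of the cube.

For (iii), let $\Sigma=\mathbb EJ_U(x)J_U(x)^T$ for Gaussian $x$. Block $(j,l)$ of $nd\,\Sigma$ is
$$\varepsilon_j\varepsilon_l\big(\varrho'(u_j\cdot u_l)I+\mathbb E\nabla^2[h'(u_j\cdot x)h'(u_l\cdot x)]\big).$$
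The last matrix has rank at most two. Its norm is $O(|u_j\cdot u_l|)$, because $h'(Z)$ and $h''(Z)$ are centred. Since $|\varrho'(q)|\le\Lambda q^2$, we obtain $\|nd\,\Sigma-\Lambda I\|_F^2\lesssim n$.

For any orthogonal projection $\Pi$, the Poincaré inequality gives $\mathrm{Var}\,|\Pi J_U(x)|\le C/N$. The tilted densities are at most $2N^{c_0}$, so
$$\mathbb E_U\Big||\Pi J_U(x_\mu)|^2-\Lambda\,\frac{\mathrm{rank}\,\Pi}{nd}\Big|\le N^{-1/4}.\tag{8}$$

By (8), the squared distance of a row from the span of the other rows is at least $\eta$, except with probability $\eta$. The corresponding diagonal entry of $(\eta^2I+J_UJ_U^T)^{-1}$ is at most $(\eta^2+\text{distance}^2)^{-1}$. Thus
$$\mathbb E_U\,\mathrm{tr}\,\eta^2(\eta^2I+J_UJ_U^T)^{-1}\le2\eta P .$$

Next, put $d_i=\Lambda(1-i/(nd))+N^{-1/4}$, which is at least $\eta$ for $i<P$. Exposing rows one at a time and using (8), a principal minor of $J_UJ_U^T$ of order $r$ has mean at most $\prod_{i<r}d_i$. Expanding in principal minors gives
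$$\mathbb E_U\det(\eta^2I+J_UJ_U^T)\le(1+\eta)^P\prod_{i<P}d_i=(\Lambda/e)^Pe^{o(P)}.$$
Markov's inequality now gives (iii) with probability at least $3/4$. Consequently,
$$\mathcal Z=\int_{\mathcal G}\mathbf 1_{\mathcal E_U}\prod_\mu\Theta_U(x_\mu,z_\mu)\,d\pi(U)\qquad\text{satisfies}\qquad\mathbb E\mathcal Z\ge e^{-TP}.$$

**Step 3: Second moment.** By (ii) for $U'$, by (7), and because $|z|^2=P$, a pair $(U,U')$ contributes to $\mathbb E\mathcal Z^2$ at most
$$\exp\big(P[\psi(|\bar G|)-V/8+4T]\big).\tag{9}$$
Lemma A.2, (5) and $P\le nd$ bound this by $e^{CTP}\prod_l(1-(1-T/2)t_l^2)^{-d/2}$.

Drop the restriction $U'\in\mathcal G$, so that the $t_l$ are independent given $U$. The squared projection of a uniform unit vector on a fixed $m_0$-dimensional space has density at most $d^{m_0}(1-v)^{(d-m_0)/2-1}$ at $v$. Summing over at most $(n+1)^{m_0}$ such spaces gives
$$\mathbb E\big(1-(1-T/2)t_l^2\big)^{-d/2}\le d^{Cm_0}.$$
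Hence $\mathbb E\mathcal Z^2\le e^{CTP}$.

**Step 4: Close pairs.** Let $\mathcal Z_{\rm near}$ be the part of the double integral $\mathcal Z^2$ where $\|U-U'\|_F\le2\eta^2\sqrt n$. Put $\rho_l=|u_l-u_l'|$ and $S=\{l:\rho_l\le\eta\}$. Then $|S|\ge(1-4\eta^2)n\ge P/d$. For $l\in S$,
$$\frac{|G_l|}{1-T}\le\varrho(1-\rho_l^2/2)+4\sum_{j\ne l}|u_j\cdot u_l|^3+4C_0^3\rho_l^3\le1-(1-C\eta)\frac{\Lambda\rho_l^2}2+\frac T4 .$$
It follows that
$$2(1-|\bar G|)\ge(1-o(1))\frac{\Lambda}{|S|}\sum_{l\in S}(\rho_l^2+T/\Lambda).$$

The function $G/(1+G)-\frac12\log(1+G)$ increases on $[0,1]$, so $\psi(G)\le\frac12\log\frac e{2(1-G)}$. By AM–GM, (9) is therefore at most
$$(e/\Lambda)^{P/2}e^{o(P)}\prod_{l\in S}(\rho_l^2+T/\Lambda)^{-d/2}.$$
On $[0,\eta]$, the density of $\rho_l$ is at most $C\sqrt d\,\rho^{d-2}$. Each factor thus integrates to at most $C\sqrt d/T$. Summing over $S$ gives $\mathbb E\mathcal Z_{\rm near}\le(e/\Lambda)^{P/2}e^{o(P)}$.

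**Step 5: Counting.** The Paley–Zygmund and Markov inequalities give an event of probability at least $e^{-CTP}$ on which
$$\mathcal Z\ge\tfrac12e^{-TP},\qquad\mathcal Z_{\rm near}\le(e/\Lambda)^{P/2}e^{o(P)}.$$
On this event, take a maximal $\eta^2\sqrt n$-separated subset of $\{U\in\mathcal G:\mathcal E_U\text{ holds}\}$. Assign every point to a nearest member. By Cauchy–Schwarz, the number of members is at least $\mathcal Z^2/\mathcal Z_{\rm near}$, which is the required count.

By Gaussian concentration, with high probability $X$ is within Frobenius distance $C\sqrt{TP}$ of some $X'$ in this event. We use the family found for $X'$. With high probability we also have $|x_\mu|\le2\sqrt d$ for all $\mu$ and $\|X\|^2\le CP$. Replacing $X'$ by $X$ then changes both $f_{U_0}(X)$ and $J_{U_0}$ by at most $C\sqrt{TP}$, in Euclidean and Frobenius norm respectively. Moreover, $\|J_U-J_{U_0}\|_F\le C\sqrt P\,\|U-U_0\|$.

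The total change in the Jacobian is at most $\eta^2\sqrt P$. By Mirsky's inequality, its vector of singular values moves by no more than this. So at most $4\eta^2P$ singular values move by more than $\eta/2$, and the log-determinant in (4) changes by at most $\eta P$. ∎

### A.2 Randomising the residual

Put $\hat x_\mu=x_\mu/\sqrt d$ and $C_{\mu\nu}=\hat x_\mu\cdot\hat x_\nu$. With high probability the inputs have the following properties.

(X1) $|C_{\mu\nu}-\mathbf 1_{\mu=\nu}|\lesssim d^{-1/2}$ for all $\mu,\nu$.

(X2) $\sum_\mu(v\cdot\hat x_\mu)^2\le Cn$ and $\sum_\mu(v\cdot\hat x_\mu)^4\le C$ for all unit vectors $v$.

(X3) Let $U,A\in\mathbb R^{n\times d}$ satisfy $\|U\|\le2C_0$, $\|A\|\le1$ and $\max_{j,\mu}|A_j\cdot x_\mu|\le1$. Then the vector with entries $n^{-1/2}\sum_j\varepsilon_jh''(u_j\cdot x_\mu)(A_j\cdot x_\mu)^2$ has norm $\tilde O(\sqrt P)$ after its empirical mean is subtracted.

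Property (X1) is a union bound. Property (X2) follows from concentration and Chevet's inequality $\mathbb E\|X\|_{2\to p}\le\sqrt d+CP^{1/p}$ for $p=2,4$, since $P\le Cd^2$.

For (X3), replace the square by $\min\{(A_j\cdot x)^2,1\}$. For fixed $(U,A)$ the resulting function of $x$ is $C$-Lipschitz. Its squared deviations from its mean sum to at most $P\log^2d$, except with probability $e^{-cP\log^2d}$. A union bound over a $d^{-10}$-net of pairs $(U,A)$, of size $e^{CP\log d}$, completes the argument.

Fix inputs with these properties. We adapt the harmonic construction of Bubeck et al. (2020). Let $\chi$ be the normalised Hermite polynomial of degree $10$. Applying (2) to $\sigma'$ with $\tau=\eta$ gives
$$\tilde\chi(t)=\sum_{l\le C}\alpha_l\,\sigma'(b_l+\tau_lt),\qquad|\tilde\chi(t)-\chi(t)|\le C\eta(1+|t|)^{11},$$
with $|\alpha_l|\le C\eta^{-10}$, $|b_l|\le C$ and $|\tau_l|\le1$. Draw $n_1=\lceil\sqrt\eta\,n\rceil$ independent vectors $w_i\sim\mathcal N(0,I_d)$. Define a random linear map $\mathcal L$ on $\mathbb R^P$ by
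$$v_i=\sum_\nu r_\nu\,\chi\big(w_i\cdot x_\nu/|x_\nu|\big)\,\hat x_\nu,\qquad(\mathcal Lr)_\mu=\frac1{n_1}\sum_i\tilde\chi(w_i\cdot\hat x_\mu)\,(v_i\cdot\hat x_\mu).$$

**Lemma A.3.** *For every fixed $r$, we have $\mathbb E|v_i|^2\le C|r|^2$ and $\mathcal Lr=r+\zeta+\zeta'$. Here $\zeta$ is an average of i.i.d. centred polynomials of degree at most $20$, one in each $w_i$, and*
$$\|\mathrm{Cov}\,\zeta\|\lesssim\frac{|r|^2}{\sqrt\eta\,P},\qquad\mathbb E|\zeta'|^2\lesssim\eta|r|^2 .$$

*Proof.* Consider one pair $(w,v)$. Write $\chi_\mu=\chi(w\cdot x_\mu/|x_\mu|)$ and $\tilde\chi(w\cdot\hat x_\mu)=\chi_\mu+\rho_\mu$, so that $\|\rho_\mu\|_{L^4}\lesssim\eta$. By Wick's formula and (X1), a product of at most four $\chi_\mu$ has mean $\tilde O(d^{-5})$ whenever some index occurs exactly once. In particular $\mathbb E|v|^2\le C|r|^2$. Now split
$$\tilde\chi(w\cdot\hat x_\mu)(v\cdot\hat x_\mu)=\sum_{\nu\ne\mu}\chi_\mu\chi_\nu C_{\mu\nu}r_\nu+\chi_\mu^2C_{\mu\mu}r_\mu+\rho_\mu\,(v\cdot\hat x_\mu).$$

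Call the first vector $\xi$. Its mean has norm $\tilde O(Pd^{-11/2}|r|)$. For a unit vector $u$, expand $\mathbb E(u\cdot\xi)^2$ over $\mu\ne\nu$ and $\mu'\ne\nu'$. The terms with $\{\mu,\nu\}=\{\mu',\nu'\}$ sum to $\tilde O(|r|^2/d)$. Every other term has an index occurring once, and these terms sum to $\tilde O(P^2d^{-6}|r|^2)$. Taking $\zeta$ to be the average of the $n_1$ centred copies of $\xi$ gives the covariance bound.

The second vector has mean within $\tilde O(d^{-1/2}|r|)$ of $r$, and second moment $O(|r|^2)$.

For the third, $\rho_\mu$ is a function of $w\cdot x_\mu$, so $\mathbb E\rho_\mu\chi_\nu=(\mathbb E\rho_\mu\chi_\mu)(\mathbb E\chi_\mu\chi_\nu)$. Its mean therefore has norm $\tilde O(\eta|r|)$. Its second moment is $\tilde O(\eta^2n|r|^2)$, by Hölder's inequality, hypercontractivity and (X2). Averaging over the $n_1$ copies gives the bound on $\zeta'$. ∎

### A.3 Removing the residual

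Fix one matrix $U_0$ from Proposition A.1. The $n$ *main units* have weights $\sqrt d\,u_j$, bias $b_0$ and readouts $\varepsilon_j\sqrt{N/n}/\sigma_*$. Since the signs are balanced, they compute $f_U(x)+\beta_U\cdot x$, where $\beta_U$ is linear in $U$ and $|\beta_U|\le C\|U\|$. We add three kinds of spare units.

*Constants.* One unit with zero weights computes a constant $c'$, with squared readout $O(Nc'^2)$.

*Linear functions.* Use (2) with $m=1$ and $\tau=N^{1/4}d^{-1/2}$. By (X2), two units compute $(\beta\cdot x_\mu)_\mu$ with error at most $CN^{-1/4}|\beta|\sqrt P$. Their squared readouts are $O(PN^{-1/2}|\beta|^2)$.

*The vector $\mathcal Lr$.* Replace each term $\sigma'(t)(v_i\cdot\hat x)$ by
$$|v_i|\,\eta^{-11}\big[\sigma(t+\eta^{11}v_i\cdot\hat x/|v_i|)-\sigma(t)\big].$$
Suppose that all $|v_i|\lesssim|r|$ and all $|w_i|\le2\sqrt d$, which holds with high probability. By (X2), these $O(n_1)$ units compute $\mathcal Lr$ with error $\tilde O(\eta|r|)$. Their squared readouts sum to $\tilde O(\eta^{-43}|r|^2)$.

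First cancel $\beta_{U_0}\cdot x$ with two spare units. Let $r$ be $z$ minus the current output, and write $|r|=\omega\sqrt P$. Then $\omega\le\eta^{30}$. We now describe a step that reduces $\omega$.

Let $U$ be the current main matrix. Let $\Pi$ project on the left singular vectors of $J_U$ with singular values below $\eta/2$. Add units computing $\mathcal Lr$, and replace $U$ by $U+A$, where
$$A=-d^{-1/2}J_U^\dagger(I-\Pi)\zeta .$$
Here $\dagger$ denotes the pseudo-inverse. By Lemma A.3, $A$ has covariance at most $\tilde O(\omega^2\eta^{-5/2}/d)\,I$ as a vector in $\mathbb R^{nd}$. Hypercontractivity gives $\max_{j,\mu}|A_j\cdot x_\mu|\le\omega\eta^{-2}$ with high probability.

The matrix $A$ is a sum of $n_1$ i.i.d. centred matrices. The two variance terms in (1) are $\tilde O(\omega^2\eta^{-5/2})$. Each summand has mean squared Frobenius norm $\mathbb E\|A\|_F^2/n_1\lesssim\omega^2\eta^{-3}$. So (1) and hypercontractivity give $\|A\|\le\omega\eta^{-2}$ with high probability.

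By Taylor's formula and (X3), the output of the main units changes by the sum of four terms:

- the first-order term $-(I-\Pi)\zeta$;
- the linear function $\beta_A\cdot x$;
- a constant of size $O(\sqrt n\,\omega^2\eta^{-4})$;
- a vector of norm $\tilde O(\omega^2\eta^{-4}\sqrt P)$.

Cancel the linear function and the constant with spare units. The new residual is $-\Pi\zeta-\zeta'$, plus errors of norm $\tilde O(\eta\omega\sqrt P)$. By (4) and Lemma A.3, $\mathbb E|\Pi\zeta|^2\lesssim\sqrt\eta\,|r|^2$. Hence some realisation of the $w_i$ satisfies all the bounds above and replaces $\omega$ by at most $\eta^{1/5}\omega$.

A bounded number of steps, depending on $D$, achieves (a). The total movement of $U$ is $O(\eta^{28})$ in operator norm, so (4) remains valid throughout. The main weights $\sqrt d\,U$ obtained from different $U_0$ remain at Frobenius distance at least $\eta^2\sqrt{nd}/2\ge1$.

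We have added $O(\sqrt\eta\,n)$ units, with bounded biases and weights of norm $O(\sqrt d)$. Their squared readouts sum to $o(P)$. Since $d\|U\|_F^2=P+o(P)$, (b) holds.

### A.4 The Jacobian

Two identical units with readouts $\pm1$ add columns to $J$ without changing the output. Add one such pair with zero weights and $\sigma'(b)\ne0$. Then $|X^Tu|\le d^C|J^Tu|$ for all $u\in\mathbb R^P$.

The Jacobian of the main units differs from $J_U$ by a matrix that factors through $X$. So (4) provides a subspace $\mathcal V$, of dimension at most $C\eta P$, such that
$$\mathrm{dist}(u,\mathcal V)\le d^C|J^Tu|\quad\text{for all }u\in\mathbb R^P.\tag{10}$$

We now shrink $\mathcal V$. Let $\Pi$ project on it. Applying Lemma A.3 to an orthonormal basis of $\mathcal V$ gives
$$\mathbb E\|\Pi\mathcal L\Pi-\Pi\|_F^2\lesssim\sqrt\eta\,\dim\mathcal V .$$
So for some realisation with all $|w_i|\le2\sqrt d$, the map $\Pi\mathcal L\Pi$ has at most $\eta^{1/3}\dim\mathcal V$ singular values below $1/2$ on $\mathcal V$.

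Add cancelling pairs with weights $\tau_lw_i$ and biases $b_l$, and let $R$ be the new columns of $J$. By the definition of $\tilde\chi$, we have $\mathcal L=RR'$ with $\|R\|,\|R'\|\le d^C$. Thus the restriction of $R^T$ to $\mathcal V$ has at most $\eta^{1/3}\dim\mathcal V$ singular values below $d^{-C}/2$. Let $\mathcal V'$ be the span of the corresponding singular vectors. Since
$$|R^T\Pi u|\le|J^Tu|+\|R\|\,\mathrm{dist}(u,\mathcal V),$$
inequality (10) holds for $\mathcal V'$ with a larger $C$.

After a bounded number of rounds, independent of $D$, the subspace is zero. This proves $JJ^T\succeq d^{-C}I$. We have added only $O(\sqrt\eta\,n)$ further units, so (a) and (b) are preserved.

Finally, $J$ differs from $(J_U,0)$ by a matrix of rank $O(\sqrt\eta\,P)$, and $\|J\|\le d^C$. Interlacing of singular values gives
$$\det JJ^T\le d^{O(\sqrt\eta P)}\det(\eta^2I+J_UJ_U^T)\le(\Lambda/e)^Pe^{o(P)},$$
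which completes (c). Padding every network with zero units to the common size $m=n+\lceil\eta^{1/3}n\rceil$ proves Theorem 3.4. ∎

## B Proof of Lemma 3.5

Suppose first that $L=2$. By (2), every polynomial in $s$ is an $L^2$ limit of finite networks, so these networks are dense in $L^2$. For $\Psi=g(s)+t$, the variable $z=y-g(s)$ is sub-Gaussian and $\mathbb Ez^2=\Delta_*+\mathbb E(f_*-g)^2$. Since $H=\frac12\log(2\pi e\Delta_*)$, this proves the last claim.

We now construct the polynomial. Mollify $p_*$ in $(s,y)$ and multiply by a cutoff. This gives continuous, compactly supported functions $p_i\ge0$, with $p_i\to p_*$ almost everywhere and $I_i(s)=\int p_i(y|s)\,dy\le1$. For small $\epsilon>0$, put
$$q(y|s)=(1-\epsilon)p_i(y|s)+\big(1-(1-\epsilon)I_i(s)\big)\mathsf n_1(y).$$
Then $\epsilon\,\mathsf n_1\le q\le C_i\mathsf n_1$. By Fatou's lemma, we can fix $\epsilon$ and $i$ so that $-\mathbb E\log q(y|s)\le H+\delta/2$.

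Let $\Psi_0(s,\cdot)$ be the increasing map that sends $\mathcal N(0,1)$ to $q(\cdot|s)$. Changing variables and using $\log v\le v-1$ gives $\mathcal H(\Psi_0)\le-\mathbb E\log q(y|s)$.

Let $\Phi$ be the Gaussian distribution function. The ratios $\Phi(t)/\Phi(\Psi_0)$ and $(1-\Phi(t))/(1-\Phi(\Psi_0))$ lie in $[\epsilon,C_i]$. Since $\mathsf n_1\circ\Phi^{-1}$ is nonnegative and concave, $\mathsf n_1(t)/\mathsf n_1(\Psi_0)$ lies in the same interval. Hence $\partial_t\Psi_0=\mathsf n_1(t)/q(\Psi_0|s)$ is bounded above and away from zero, and $\Psi_0(s,0)$ is bounded. We may therefore write $\Psi_0$ in the sum-of-squares form of Jaini et al. (2019),
$$\Psi(s,t)=g(s)+ct+\int_0^tQ(s,t')^2\,dt',\tag{11}$$
with $c>0$ and with $g$ and $Q$ bounded and continuous.

For fixed $c$, the functional $\mathcal H$ is continuous along locally uniform limits of $(g,Q)$ that obey common bounds $|g|\le Ce^{C|s|}$ and $|Q|\le Ce^{C(|s|+|t|)}$. Indeed, $z$ then converges pointwise, and dominated convergence applies because
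$$|z|\le(|y|+Ce^{C|s|})/c,\qquad|\log\partial_t\Psi(s,z)|\le C(1+|s|+|z|).$$

A bounded continuous function is a locally uniform limit of uniformly bounded trigonometric polynomials. Each of these is a locally uniform limit of its Taylor polynomials, which obey a common exponential bound. Taking the two limits in turn, we find polynomials $g$ and $Q$ for which (11) has $\mathcal H(\Psi)\le H+3\delta/4$.

Finally, add $c't^m$ to $\Psi$, with $m$ odd and at least $\deg g$. For small $c'>0$, dominated convergence gives $\mathcal H(\Psi)\le H+\delta$. All terms other than $g$ have the sign of $t$, so $c'|z|^m\le|y|+|g(s)|$. Hence $|z|\le C(1+|s|+|y|)$, and $z$ is sub-Gaussian. ∎
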